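\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Ov}{\mathrm{Ov}}

\title{Sharp Limits of Community Detection\\ under Wide Geometric Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'ech\'e and Perchet added to the stochastic block model a geometric graph with kernel $\kappa e^{-\gamma|x-y|^2}$ on hidden Gaussian positions. We determine how weak the communities can be when $\gamma$ is fixed or grows more slowly than $\ln N$. For block probabilities of order $N^{-\alpha}$, the critical value of $\alpha$ is $\max\{\frac12,\frac{2\gamma}{2\gamma+1}\}$ for recovery and $\max\{\frac12,\frac{8\gamma}{8\gamma+1}\}$ for detection. The lower bounds hold even if the positions are revealed, and they are matched without the positions. At the critical scale we find the sharp constant for exact recovery, a Kesten--Stigum threshold that drops discontinuously to zero at $\gamma=1/8$, and, for $\gamma\ge1/2$, the optimal overlap in closed form. The exponents above $1/2$ are due to a polynomially small fraction of outlying vertices.
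\end{abstract}

\section*{Introduction}

Two members of a network may be linked because they share a community, as in the stochastic block model \cite{Abbe}, or because they are close in a latent space, as in a random geometric graph \cite{Penrose}. P\'ech\'e and Perchet \cite{PP} superposed the two mechanisms. Each of $N$ vertices has a label $\sigma_i\in\{\pm1\}$ and a position $X_i$ of law $\nu=\mathcal N(0,I_2)$. Given these, the edges are independent and
$$\PP\{A_{ij}=1\mid X,\sigma\}=\kappa e^{-\gamma|X_i-X_j|^2}+p+\delta\sigma_i\sigma_j .$$
The block probabilities are thus $p_1=p+\delta$ and $p_2=p-\delta$. Only the adjacency matrix $A$ is observed. We take all positions and labels independent, with uniform labels, whereas \cite{PP} fixes both community sizes at $N/2$.

We consider four objectives. Each must be met with high probability (w.h.p.), that is, with probability tending to one, and $\eps>0$ is a constant.

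\medskip
\begin{tabular}{rl}
\textbf{Exact recovery:}& output $\hat\sigma=\pm\sigma$.\\
\textbf{Weak recovery:}& output $\hat\sigma\in\{\pm1\}^N$ with $|\langle\hat\sigma,\sigma\rangle|\ge\eps N$.\\
\textbf{Soft recovery:}& output a unit vector $x$ with $|\langle x,\sigma\rangle|\ge\eps\sqrt N$.\\
\textbf{Detection:}& tell the model from the null model in which $\delta=0$.
\end{tabular}
\medskip

\noindent The optimal overlap $\Ov_N$ is the supremum of $\E|\langle\hat\sigma,\sigma\rangle|/N$ over estimators $\hat\sigma(A)\in\{\pm1\}^N$.

For $1\ll\gamma\ll N/\ln N$, Theorem 8 of \cite{PP} gives weak recovery by a spectral method when $\delta\ge(2+\eps)\kappa/\gamma$. That paper proves no lower bound, and we know of none in later work on this model. We ask how far the condition can be relaxed for wide kernels, $\gamma=o(\ln N)$. This is where the perturbation is strongest: in our setting it dominates the block probabilities on almost every pair of vertices.

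Several related models are better understood. Without geometry, the weak recovery threshold is the Kesten--Stigum bound \cite{MNS15,Mas,MNS18}, and the exact recovery threshold is given by a Hellinger distance \cite{ABH,MNS16}. With observed uniform positions and local edges, there are sharp exact recovery thresholds \cite{GNW,GJ}, and detection can be easier than recovery \cite{ABS}. With hidden positions in a compact space, eigenvectors deeper in the spectrum recover communities whose effect is comparable to the kernel \cite{ABD,ASV}. The authors of \cite{ASV} ask, for their multiplicative model, for sharp thresholds with hidden inhomogeneous positions. Closest in method is the work of Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ}, who relate recovery under inhomogeneous noise to the norm of a Fisher information operator. Their kernel is known, bounded and positive semidefinite. Our limiting kernel is unbounded and indefinite, and it is evaluated at hidden points.

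Let $\kappa$ and $\delta/p$ be fixed and $p=N^{-\alpha+o(1)}$. We prove the following.
\begin{itemize}
\item[-] Recovery (soft, weak or exact) and detection have critical exponents
$$\alpha_{\rm rec}=\max\Big\{\frac12,\frac{2\gamma}{2\gamma+1}\Big\},\qquad
\alpha_{\rm det}=\max\Big\{\frac12,\frac{8\gamma}{8\gamma+1}\Big\}.$$
For smaller $\alpha$ the task is solved in polynomial time, and for larger $\alpha$ it is impossible. The second eigenvector fails for every $\alpha>0$.
\item[-] For $\gamma<1/2$, weak recovery has a sharp threshold in $N\delta^2$. It is at least $\kappa(1-\kappa)/4$ for $\gamma\le1/8$ and is zero for $\gamma>1/8$ (Theorem \ref{th:wide}).
\item[-] For $\gamma\ge1/2$, the recoverable vertices are those outside a disc of explicit radius $t$, and $\Ov_N\to e^{-t^2/2}$ (Theorem \ref{th:overlap}).
\item[-] For every $\gamma$, exact recovery has a sharp threshold with an explicit constant (Theorem \ref{th:exact}).
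\end{itemize}
Every impossibility statement holds even if $X$ is revealed. The algorithms know $\kappa,\gamma,p,\delta$, but not $X$.

The two critical widths have a simple origin. A pair at distance $s$ has edge variance of order $e^{-\gamma s^2}$, so its information grows like $e^{\gamma s^2}$ until the kernel falls below $p$. The proportion of pairs at that distance is about $e^{-s^2/4}$, and they mostly join two sets of proportion $e^{-s^2/8}$ on opposite sides of the origin. For $\gamma>1/8$ such pairs decide detection. A \emph{typical} vertex sees only a proportion $e^{-s^2/2}$ of the others at distance $s$, so they dominate its information only for $\gamma\ge1/2$.

Section \ref{se:kernel} analyses the information kernel. Section \ref{se:sbm} states the thresholds and proves the lower bounds, and Section \ref{se:ex} gives an example. The matching algorithms are in the Appendix.

\section{Spectral analysis of the information kernel}\label{se:kernel}

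Throughout the paper we assume
\begin{equation}\tag{$H$}
\begin{array}{c}
\kappa\in(0,1)\text{ and }\theta=\delta/p\in(0,1)\text{ are fixed},\quad p=N^{-\alpha+o(1)}\text{ with }0<\alpha\le1,\\[2pt]
\gamma>0\text{ is fixed, or }\gamma\to\infty\text{ with }\gamma=o(\ln N).
\end{array}
\end{equation}
Conditions such as $\gamma>1/8$ include the case $\gamma\to\infty$. The letters $c,C$ denote positive constants independent of $N$. Put $k(u)=\kappa e^{-\gamma|u|^2}$, $q=p+k$ and $q_{ij}=q(X_i-X_j)$. Define
$$r=\sqrt{\gamma^{-1}\ln(\kappa/p)},\quad
\Lambda=Np\,e^{-r^2/2}=Np\Big(\frac p\kappa\Big)^{\frac1{2\gamma}},\quad
D=Np\,e^{-r^2/8}=Np\Big(\frac p\kappa\Big)^{\frac1{8\gamma}}.$$
Thus $r$ is the distance at which the kernel equals $p$. Under $(H)$ we have $r\to\infty$ and $e^{C\gamma r}=N^{o(1)}$.

The Fisher information of a pair with displacement $u$ is
\begin{equation}\label{eq:F}
F(u)=\frac{\delta^2}{q(u)(1-q(u))}\le Cp\min\{1,e^{\gamma(|u|^2-r^2)}\}.
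\end{equation}
Let $T$ be the operator on $L^2(\nu)$ with kernel $NF(x-y)$. An operator on $L^2(\nu)$ with kernel $K(x-y)$ is unitarily equivalent to the operator on $L^2(dx)$ with kernel
\begin{equation}\label{eq:conj}
\frac1{2\pi}\,e^{-|x+y|^2/8}\,e^{-|x-y|^2/8}K(x-y).
\end{equation}

\subsection{The limiting operator when $\gamma$ is fixed}

Let $\phi=1/(k(1-k))$. Then $F\le(1+o(1))\delta^2\phi$ uniformly, and $F/\delta^2\to\phi$ on compact sets. Let $\Phi$ be the operator on $L^2(\nu)$ with kernel $\phi(x-y)$, and let $\rho\in(0,\infty]$ be its norm.

\begin{proposition}\label{pr:rho}
If $\gamma\le1/8$, then $\rho\le4/(\kappa(1-\kappa))$. If $\gamma<1/8$, then $\Phi$ is Hilbert--Schmidt. If $\gamma>1/8$, then $\rho=\infty$.
\end{proposition}
\begin{proof}
For $K=\phi$, the kernel \eqref{eq:conj} lies between $1/\kappa$ and $1/(\kappa(1-\kappa))$ times
$$\frac1{2\pi}e^{-|x+y|^2/8}e^{(\gamma-1/8)|x-y|^2}.$$
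For $\gamma\le1/8$ its integral in $y$ is at most $4$, and Schur's test applies. For $\gamma<1/8$ it is square integrable. For $\gamma>1/8$ it tends to infinity uniformly for $x,y$ in the unit discs centred at $Re_1$ and $-Re_1$, as $R\to\infty$.
\end{proof}

\subsection{The moments of $T$}

\begin{proposition}\label{pr:cycles}
The sum $\sum_{\ell\ge3}\Tr T^\ell$ is $O(1)$ in each of these cases:
\begin{enumerate}
\item $\gamma<1/8$ and $\limsup N\delta^2\rho<1$;
\item $\gamma=1/8$ and $N\delta^2=O(r^{-1/2})$;
\item $\gamma>1/8$ and $D=O(r^{1/2})$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use $\Tr T^\ell\le\|T\|_{HS}^2\|T\|^{\ell-2}$. The first case follows from Proposition \ref{pr:rho}. In the others, \eqref{eq:F} bounds the kernel \eqref{eq:conj} of $T$ by
$$CD\,e^{-|x+y|^2/8}\psi(|x-y|),\qquad \psi(s)=e^{-(s^2-r^2)/8}\min\{1,e^{\gamma(s^2-r^2)}\}\le1 .$$
If $\gamma=1/8$, then $D\asymp N\delta^2$, and this gives $\|T\|\le CD$, $\|T\|_{HS}\le CDr$ and $\Tr T^3\le CD^3$. The sum is $O(D^3+D^4r^2)$.

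If $\gamma>1/8$, then $\psi(s)\le e^{-c|s^2-r^2|}$. The arc-length integral of $e^{-|v|^2/8}$ over any circle is bounded by an absolute constant. Schur's test, in polar coordinates around $x$, and direct integration give
$$\|T\|\le CD\int_0^\infty\psi(s)\,ds\le\frac{CD}r,\qquad
\|T\|_{HS}^2\le CD^2\int_0^\infty\psi(s)^2s\,ds\le CD^2 .$$
The form $|x+y|^2+|y+z|^2+|z+x|^2$ is positive definite. Splitting according to whether $|x-y|\le r/2$, we get $\Tr T^3\le CD^3e^{-cr^2}$. The sum is therefore $o(1)+O(D^4/r^2)$.
\end{proof}

\subsection{The information held by one vertex}

Let $\cI(x)=N\int F(x-y)\,\nu(dy)$. For exact recovery we also need
$$g=q-\sqrt{q^2-\delta^2},\qquad h=1-\sqrt{q^2-\delta^2}-\sqrt{(1-q)^2-\delta^2}.$$
Here $1-h$ is the Hellinger affinity of the laws $\mathrm{Ber}(q\pm\delta)$. We have $F/2\le h\le F$ and $h=g+O(\delta^2)$.

If $\gamma<1/2$, the function $x\mapsto\int\phi(x-y)\nu(dy)$ is finite and continuous, and it tends to infinity with $|x|$. Let $\phi_*$ be its minimum and $x_*$ a minimizer. If $\gamma\ge1/2$, let $x_*=0$. With $G(s)=1+s-\sqrt{(1+s)^2-\theta^2}$, define
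\begin{equation}\label{eq:E}
\cE=\begin{cases}
\frac12\phi_*N\delta^2&\text{if }\gamma<1/2,\\[3pt]
\frac1{2\kappa}N\delta^2\ln(1/p)&\text{if }\gamma=1/2,\\[3pt]
\Lambda\int_0^\infty G(v^{2\gamma})\,dv&\text{if }\gamma>1/2.
\end{cases}
\end{equation}
In all cases $N\delta^2=O(\cE)$, and $N\delta^2=o(\cE)$ if $\gamma\ge1/2$.

\begin{proposition}\label{pr:vertex}
\begin{enumerate}
\item If $\gamma\ge1/2$ and $|x|\le r$, then $\cI(x)\le Cr^2\Lambda e^{r|x|}$.
\item Uniformly in $|x-x_*|\le\ln^{-2}N$, we have $N\int h(x-y)\nu(dy)=(1+o(1))\cE+o(1)$.
\item If $\gamma\ge1/2$ and $\zeta\in(0,1)$ is fixed, then uniformly in $|x|\le2$,
$$N\int_{\zeta r+1\le|x-y|\le1.04r-1}g(x-y)\,\nu(dy)\ge\big(1-\zeta^2\mathbf 1_{\gamma=1/2}-o(1)\big)\cE .$$
\end{enumerate}
\end{proposition}
\begin{proof}
1. Write $y=x+u$ and use $F(u)\le Cp\min\{1,e^{(|u|^2-r^2)/2}\}$. On $|u|\le r$ we get $F(u)e^{-|x+u|^2/2}\le Cp\,e^{-r^2/2+r|x|}$. The region $|u|>r$ has $\nu$-measure at most $e^{-(r-|x|)^2/2}$.

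2. For $\gamma<1/2$ this is dominated convergence, since $h/\delta^2\to\phi/2$ on compact sets and $h\le C\delta^2\phi$. Let $\gamma\ge1/2$. Under $\nu$, the variable $v=e^{(r^2-|u|^2)/2}$ is uniform on $[0,e^{r^2/2}]$, and $g(u)=pG(v^{2\gamma})$. Hence
\begin{equation}\label{eq:g}
N\int g\,d\nu=\Lambda\int_0^{e^{r^2/2}}G(v^{2\gamma})\,dv=(1+o(1))\cE,
\end{equation}
because $G$ is bounded and $G(s)\sim\theta^2/(2s)$ at infinity. A shift by $|x|\le\ln^{-2}N$ changes the Gaussian density by a factor $1+o(1)$ on $|u|\le\ln N$, and the rest of the plane contributes $o(1)$. Replacing $g$ by $h$ adds $O(N\delta^2)=o(\cE)$.

3. The average of $e^{-|x+u|^2/2+|u|^2/2}$ over the directions of $u$ is at least $e^{-|x|^2/2}(1+|x|^2|u|^2/4)$. This is at least $1$ for $|x|\le2$ and $|u|\ge3$, so we may take $x=0$. The annulus then corresponds in \eqref{eq:g} to $o(1)\le v\le e^{(1-\zeta^2+o(1))r^2/2}$, which gives the claim.
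\end{proof}

\section{Thresholds for the perturbed block model}\label{se:sbm}

\subsection{The second eigenvector}

We first check that the method of \cite{PP} reaches no part of the regime $(H)$.

\begin{proposition}
A unit eigenvector $w$ for the second largest eigenvalue of $A$ satisfies $\langle w,\sigma\rangle/\sqrt N\to0$ in probability.
\end{proposition}
\begin{proof}
The discs of radius $1/(2\sqrt\gamma)$ centred at $\pm2e_1/\sqrt\gamma$ each contain at least $cN/\gamma$ vertices w.h.p. Take that many in each. The edge density is at least $\kappa/e-o(1)$ inside each set and at most $\kappa e^{-9}+o(1)$ between them. By the min-max principle, the second eigenvalue is at least $c'N/\gamma$. Thus $|\langle w,\sigma\rangle|\le C\gamma|A\sigma|/N$. Expanding the square gives $\E|A\sigma|^2\le N^2+N^3\delta^2$, and $\gamma(N^{-1/2}+\delta)\to0$.
\end{proof}

\subsection{Partial reconstruction}

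\begin{theorem}\label{th:wide}
Let $\gamma<1/2$ and $N\delta^2\to\lambda\in[0,\infty]$. If $\lambda>1/\rho$, weak recovery is possible. If $\lambda<1/\rho$ or $\lambda=0$, soft recovery is impossible. The threshold $1/\rho$ is at least $\kappa(1-\kappa)/4$ for $\gamma\le1/8$, and it is $0$ for $\gamma>1/8$.
\end{theorem}

\begin{theorem}\label{th:overlap}
Let $\gamma\ge1/2$ and suppose that $r^{-1}\max\{0,\ln(1/\Lambda)\}\to t\in[0,\infty]$. Then
$$\Ov_N\to e^{-t^2/2}.$$
For every $\eps>0$, a polynomial-time algorithm has overlap at least $e^{-t^2/2}-\eps$ w.h.p. If $t=\infty$, soft recovery is impossible.
\end{theorem}

The algorithms are in Appendices \ref{ap:wide} and \ref{ap:narrow} respectively. For the lower bounds we use the information-percolation theorem of Polyanskiy and Wu \cite{PW}; Abbe and Boix-Adser\`a \cite{AB} proved a version for symmetric channels. The statement is as follows. Let the $\sigma_i$ be independent uniform signs. For each pair $ij$, observe independently a variable of law $P_{ij}$ or $Q_{ij}$ according to the sign of $\sigma_i\sigma_j$. Open the pairs independently with probabilities
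$$\pi_{ij}=\sup_{0<\beta<1}\beta(1-\beta)\int\frac{(dP_{ij}-dQ_{ij})^2}{\beta\,dP_{ij}+(1-\beta)\,dQ_{ij}} .$$
Then the mutual information of $\sigma_1$ and $\sigma_2$ given the observations is at most $\ln2$ times the probability that an open path joins $1$ and $2$.

\begin{lemma}\label{le:perc}
Let $M=\E[\sigma_1\sigma_2\mid A,X]$.
\begin{enumerate}
\item $\Ov_N^2\le\E|M|+1/N$. If $\E M^2\to0$, soft recovery is impossible.
\item $\E[M^2\mid X_1,X_2]\le C\big(p+\min\{\cI(X_1),\cI(X_2)\}\big)$.
\item If $\gamma\le1/8$ and $\limsup N\delta^2\rho<1$, then $\E M^2=O(1/N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any vector $x$ computed from $(A,X)$, we have $\E[\langle x,\sigma\rangle^2\mid A,X]=x^\top\mathbf Mx$ with $\mathbf M=\E[\sigma\sigma^\top\mid A,X]$. This is at most $\sum_{ij}|\mathbf M_{ij}|$ for a sign vector, and at most the Frobenius norm of $\mathbf M$ for a unit vector. The first point follows.

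Apply the percolation theorem given $X$. By Pinsker's inequality, $\E[M^2\mid X]\le2\PP\{1\leftrightarrow2\mid X\}$, and
$$\pi_{ij}\le\frac{\delta^2}{(q_{ij}-\delta)(1-q_{ij}-\delta)}\le CF(X_i-X_j).$$
A connection requires an open pair at vertex $1$ and one at vertex $2$, which gives the second point. Since $q-\delta\ge k$, we also have $\pi_{ij}\le(1+o(1))\delta^2\phi(X_i-X_j)$. As $\langle1,\Phi^\ell1\rangle\le\rho^\ell$, the expected number of open paths of length $\ell$ from $1$ to $2$ is at most $N^{-1}((1+o(1))N\delta^2\rho)^\ell$. Summing over $\ell$ gives the third point.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:wide} and \ref{th:overlap}]
The case $\lambda<1/\rho$ is the third point of the lemma. If $\gamma<1/2$ and $\lambda=0$, then $\cI(x)\to0$ for every $x$, so $\E M^2\to0$ by the second point and dominated convergence.

If $\gamma\ge1/2$, Proposition \ref{pr:vertex} shows that $\cI(x)\to0$ whenever $|x|<t$. Hence
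$$\limsup\E|M|\le\PP\{|X_1|\ge t,\ |X_2|\ge t\}=e^{-t^2}.$$
The first point of the lemma concludes.
\end{proof}

\subsection{Exact reconstruction}

\begin{theorem}\label{th:exact}
Let $\cE$ be given by \eqref{eq:E}. If $\liminf\cE/\ln N>1$, exact recovery is possible in polynomial time. If $\limsup\cE/\ln N<1$, every estimator fails w.h.p.
\end{theorem}

\begin{proof}
The algorithms are in Appendices \ref{ap:narrow} and \ref{ap:wide}. For the lower bound we find many vertices whose label can be flipped at little cost, in the spirit of \cite{ABH,MNS16}.

Let $\cE\le(1-3\eps)\ln N$ and $K=\ln^{2/3}N$. Let $S$ be the set of $i\le N^{1-\eps}$ with $|X_i-x_*|\le\ln^{-2}N$. Then $|S|=N^{1-\eps-o(1)}$ w.h.p. For $i\in S$, the log-likelihood ratio of $\sigma$ against $\sigma$ with $i$ flipped is, given $X$,
$$\sum_{j\ne i}\sigma_i\sigma_j\xi_{ij},\qquad
\xi_{ij}=A_{ij}\ln\frac{q_{ij}+\delta}{q_{ij}-\delta}+(1-A_{ij})\ln\frac{1-q_{ij}-\delta}{1-q_{ij}+\delta}.$$
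For $j\in S$ we have $q_{ij}\to\kappa$, so these terms are $O(\delta)$ and have mean $O(\delta^2)$. Since $|S|\delta^2\le N^{-\eps+o(1)}$, Hoeffding's inequality shows that w.h.p.\ their sum is at most $1$ for every $i\in S$.

Let $L_i$ be the sum over $j\notin S$. Given $(X,\sigma)$, the $L_i$ are independent. Let $Q$ be the product law of $(A_{ij})_{j\notin S}$ whose factors are proportional to the geometric means of $\mathrm{Ber}(q_{ij}+\delta)$ and $\mathrm{Ber}(q_{ij}-\delta)$. It does not depend on $\sigma$. With $h_{ij}=h(X_i-X_j)$ and $B_i=\prod_{j\notin S}(1-h_{ij})$,
$$\PP\{|L_i|\le K\mid X,\sigma\}=B_i\,\E_Q\big[e^{L_i/2}\mathbf 1_{|L_i|\le K}\big]\ge B_ie^{-K/2}\big(1-K^{-2}\E_QL_i^2\big).$$

Condition on $i\in S$. Since $h\le Cp$, Proposition \ref{pr:vertex} and Chebyshev's inequality give $\sum_jh_{ij}\le(1-2\eps)\ln N$ w.h.p. The average of $\E_QL_i^2$ over $\sigma$ is $\sum_{j\notin S}\E_Q\xi_{ij}^2\le C\sum_jh_{ij}$, so $\E_QL_i^2\le K^2/2$ w.h.p. Consequently, w.h.p., the displayed probability is at least $N^{-1+2\eps-o(1)}$ for at least half of $S$.

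By independence, w.h.p.\ at least $N^{\eps/2}$ single flips lower the likelihood by a factor at most $e^{K+1}$. The posterior mass $\mu$ of the true pair $\pm\sigma$ is then at most $e^{K+1}N^{-\eps/2}\to0$. Finally, for every $a>0$, any estimator succeeds with probability at most $a+\PP\{\mu>a\}$.
\end{proof}

\subsection{Detection}

\begin{theorem}\label{th:det}
\begin{enumerate}
\item Let $\gamma>1/8$. Detection is possible if and only if $D/\sqrt r\to\infty$, and then it is possible in polynomial time. For fixed $\gamma$ the condition reads
$$Np^{1+\frac1{8\gamma}}\gg(\ln N)^{1/4}.$$
\item Let $\gamma\le1/8$ and $N\delta^2\to\lambda\in[0,\infty]$. Detection is possible if $\lambda>1/\rho$. It is impossible if $\gamma<1/8$ and $\lambda<1/\rho$, or if $\gamma=1/8$ and $N\delta^2=O(\ln^{-1/4}N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The tests are in Appendices \ref{ap:det} and \ref{ap:wide}. Let $\PP_0$ be the null law, $L$ the likelihood ratio given $X$, and $F_{ij}=F(X_i-X_j)$. With independent uniform signs $\tau_i$,
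$$\E_0[L^2\mid X]=\E_\tau\prod_{i<j}(1+F_{ij}\tau_i\tau_j)=\sum_{\mathcal G}\prod_{e\in\mathcal G}F_e ,$$
where $\mathcal G$ runs over the graphs with all degrees even. Each is an edge-disjoint union of cycles. The sum is therefore at most $e^Z$, where $Z$ is the sum of $\prod_eF_e$ over all cycles. Moreover $\E Z\le\sum_{\ell\ge3}\Tr T^\ell$.

For any event $B$ and any $a>0$, Cauchy--Schwarz gives
$$\PP(B)\le\E Z/a+e^{a/2}\,\PP_0(B)^{1/2}.$$
So detection is impossible if $\E Z$ is bounded along a subsequence. Proposition \ref{pr:cycles} covers all the stated cases.
\end{proof}

\section{An example, and the role of the outliers}\label{se:ex}

Take $\gamma=1$. Detection becomes possible when $p\gg N^{-8/9}(\ln N)^{2/9}$. The overlap remains zero up to $p=N^{-2/3-o(1)}$. At $p=N^{-2/3}e^{-a\sqrt{\ln N}}$ with $a\ge0$, the optimal overlap tends to $e^{-27a^2/16}$. Exact recovery starts at an explicit multiple of $(\ln N/N)^{2/3}$.

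Recovery beyond the exponent $1/2$ depends on very few vertices.

\begin{proposition}
Fix $\gamma>\frac12$, $\frac12<\alpha<\frac{2\gamma}{2\gamma+1}$ and $0<\beta<\frac{2\alpha-1}{2\gamma-1}$. Exact recovery is possible in polynomial time. If we erase the edges at the vertices with $|X_i|^2>2\beta\ln N$, whose expected proportion is $N^{-\beta}$, then soft recovery is impossible.
\end{proposition}
\begin{proof}
The first claim is Theorem \ref{th:exact}. For the second, Lemma \ref{le:perc} applies with the erased pairs closed. For fixed $x$, the quantity $\cI(x)$ is replaced by at most
$$CN\delta^2\int_{|y|^2\le2\beta\ln N}e^{\gamma|x-y|^2}\nu(dy)=N^{1-2\alpha+(2\gamma-1)\beta+o(1)}\to0.\qedhere$$
\end{proof}

\section*{Conclusion}

For wide kernels, the condition $\delta\gtrsim\kappa/\gamma$ of \cite{PP} can be relaxed to $\delta\ge N^{-\alpha_{\rm rec}+o(1)}$, and no further. Hiding the positions changes none of the thresholds found here.

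Some questions remain. The procedure that attains Theorem \ref{th:wide} and the second point of Theorem \ref{th:det} at finite $\lambda$ takes exponential time. At the single value $\gamma=1/8$, our two bounds on $N\delta^2$ for detection differ by a factor $(\ln N)^{1/4}$. We have not treated unknown parameters, vanishing $\kappa$, or $\gamma$ of order $\ln N$ and beyond.

\appendix

\section{Tools common to the algorithms}

\subsection{Locating the vertices}

Fix a small $\eta>0$. Set aside a set $V_0$ of $\lceil\eta N\rceil$ vertices and two further vertices $o_1,o_2$. Let $V$ be the rest. We condition on $X_{o_1}$ and $X_{o_2}$, which are a.s.\ linearly independent. By dominated convergence, it is enough to prove each w.h.p.\ statement for fixed values of them. By orthogonal invariance, we may assume that $X_{o_1}$ is on the positive first axis and $X_{o_2}$ is in the upper half-plane.

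Positions are estimated from degrees and common neighbours, a standard idea for geometric graphs (see \cite{DDHM}). Put $\omega=\frac{1+2\gamma}{1+4\gamma}$ and $z_i=e^{-\omega\gamma|X_i|^2}$.

\begin{lemma}\label{le:loc}
Let $R_0$ be a positive constant, or let $\gamma>1/8$ and $R_0=1.05r$. A polynomial-time procedure, reading only the edges that meet $V_0$, declares some vertices of $V$ \emph{located} and gives them positions $\hat X_i$. W.h.p., every $i\in V$ with $|X_i|\le R_0-N^{-c}$ is located, and every located vertex satisfies
$$|\hat X_i-X_i|\le N^{o(1)}\Big(\frac p{z_i}+\frac1{\sqrt{Nz_i}}\Big)\le N^{-c}.$$
The same holds under the null model.
\end{lemma}
\begin{proof}
For distinct $i,j\notin V_0$, let $d_i$ and $d_{ij}$ be the proportions of $V_0$ adjacent to $i$, and to both $i$ and $j$. Given the positions and labels outside $V_0$, these are averages of i.i.d.\ Bernoulli variables. Gaussian integration gives their means as $k_1(X_i)+p$ and $k_2(X_i,X_j)+O(p)$, where
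$$k_1(x)=\frac{\kappa}{1+2\gamma}e^{-\frac{\gamma|x|^2}{1+2\gamma}},\qquad
k_2(x,y)=\frac{\kappa^2}{1+4\gamma}e^{-\omega\gamma(|x|^2+|y|^2)+\frac{4\gamma^2}{1+4\gamma}\langle x,y\rangle}.$$
Declare $i$ located if $d_i\ge k_1(R_0e_1)$.

Suppose $|X_i|\le R_0+1$. Then $z_i\ge p^{0.92}N^{-o(1)}$; for $R_0=1.05r$ this uses $\omega\le5/6$. Since $\frac1{1+2\gamma}\le\omega$, the quantities $k_1(X_i)$, $k_2(X_i,X_{o_1})$ and $k_2(X_i,X_{o_2})$ are at least $z_iN^{-o(1)}$. By Bernstein's inequality, $d_i,d_{io_1},d_{io_2}$ estimate them with relative error $N^{o(1)}(p/z_i+(Nz_i)^{-1/2})$, simultaneously for all such $i$. This error is polynomially small.

Taking logarithms, we obtain $|X_i|^2$ and then $\langle X_i,X_{o_1}\rangle$ and $\langle X_i,X_{o_2}\rangle$, with an additive error of the same order. The Gram matrix of $X_{o_1},X_{o_2}$, and hence these two vectors, are obtained in the same way. Solving a $2\times2$ linear system gives $\hat X_i$ and multiplies the error by $O(1+R_0)$.

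If $|X_i|>R_0+1$, the mean of $d_i$ is at most $(1-c)k_1(R_0e_1)$, and $Nk_1(R_0e_1)\ge N^c$. So w.h.p.\ no such vertex is located.
\end{proof}

From now on we condition on $X$, on $\sigma$ and on the edges meeting $V_0$. The edges inside $V$ remain independent. We write $\hat q_{ij}=q(\hat X_i-\hat X_j)$.

We often count vertices by their estimated positions. Fix $V'\subset V$ of linear size, and a deterministic family of polynomially many sets $B$ inside the disc of radius $R_0-1$. Suppose that $N\nu(B)\ge N^c$, and that the points within the location error of $\partial B$ have measure $o(\nu(B))$. Chernoff's bound, applied to the shrunken and enlarged sets, gives w.h.p.
\begin{equation}\label{eq:count}
\#\{j\in V':\hat X_j\in B,\ \sigma_j=\tau\}=\big(\tfrac12+o(1)\big)|V'|\nu(B)\quad\text{for all $B$ and }\tau=\pm1 .
\end{equation}

Several algorithms split $V$ into $V_1$, of size $\lceil\eta N\rceil$, and the rest $V_2$. For exact recovery it is enough to label $V_2$ exactly, up to sign. Indeed, we can run the algorithm twice with disjoint choices of $V_0\cup V_1\cup\{o_1,o_2\}$ and align the outputs on their common part.

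\subsection{Starting and propagating a labelling}

Write $\|W\|_{\infty\to1}$ for the maximum of $u^\top Wv$ over sign vectors $u,v$. Let $U,U'\subset V$ be disjoint, of sizes $n\asymp n'\to\infty$, and suppose that the entries of $A_{UU'}$ have variance at most $v_0$. Bernstein's inequality and a union bound give w.h.p.
\begin{equation}\label{eq:cut}
\|A_{UU'}-\E A_{UU'}\|_{\infty\to1}\le C\big(\sqrt{v_0n^3}+n\big).
\end{equation}
The next lemma is the argument of Gu\'edon and Vershynin \cite{GV}.

\begin{lemma}\label{le:seed}
Given $W$ with $\|W-\delta\sigma_U\sigma_{U'}^\top\|_{\infty\to1}=o(\delta nn')$, a polynomial-time algorithm w.h.p.\ labels all but $o(n)$ vertices of $U\cup U'$ correctly, up to a global sign.
\end{lemma}
\begin{proof}
Maximize $\sum W_{ij}\langle u_i,v_j\rangle$ over unit vectors, which is a semidefinite program. By Grothendieck's inequality, the objective is uniformly within $o(\delta nn')$ of $\delta\langle\sum\sigma_iu_i,\sum\sigma_jv_j\rangle$. At the optimum, this inner product is therefore $(1-o(1))nn'$. So all but $o(n)$ of the vectors $\sigma_iu_i$ and $\sigma_jv_j$ are within $o(1)$ of one unit vector. Round with a random hyperplane.
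\end{proof}

After using this lemma we replace $\sigma$ by $-\sigma$ if necessary. Call a family of pairs \emph{quiet} if $q_{ij}=(1+o(1))p$ uniformly on it. This holds for the pairs at distance at least $r+c$.

\begin{lemma}\label{le:vote}
Suppose that $i$ forms quiet pairs with a set $J$. Let $(\hat\sigma_j)_{j\in J}$ be labels obtained without reading these pairs, at least $3/4$ of which are correct. Then the sign of the vote $\sum_{j\in J}\hat\sigma_j(A_{ij}-p)$ differs from $\sigma_i$ with probability at most $e^{-cp|J|}$.
\end{lemma}
\begin{proof}
The vote times $\sigma_i$ has mean at least $(\frac12-o(1))\delta|J|$ and variance at most $3p|J|$. Apply Bernstein's inequality.
\end{proof}

\section{Recovery when $\gamma\ge1/2$}\label{ap:narrow}

We label the vertices from the outside inwards. The pattern of a seed, a propagation and a final likelihood test follows \cite{GNW}, where positions are observed. Take $R_0=1.05r$ and split $V=V_1\cup V_2$. We may assume $\Lambda\ge e^{-Cr}$, since this holds in both theorems being proved. Then $Ne^{-r^2/2}=\Lambda/p\ge N^c$, so \eqref{eq:count} applies to the sets below.

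\subsection{The algorithm of Theorem \ref{th:overlap}}

Fix $s>0$ and $0<\eps<s/3$.

\emph{Step 1.} Let $U_\pm$ be the vertices of $V_1$ located in the unit discs centred at $\pm0.6re_1$. Their sizes are asymptotically equal, and $p|U_\pm|\ge c\Lambda e^{0.3r^2}\to\infty$. The pairs between them are quiet. By \eqref{eq:cut} with $v_0=3p$, Lemma \ref{le:seed} applies to the matrix $(A_{ij}-p)$ and labels a proportion $1-o(1)$ of both sets correctly.

\emph{Step 2.} Let $j\in V_2$ be located with $|\hat X_j|\ge0.9r$. Its distance to one of the two centres is at least $\sqrt{0.81+0.36}\,r>1.08r$. Label $j$ by a vote of the corresponding set. Given that Step 1 succeeded, the error probability is at most
$$e_2=\exp(-c\Lambda e^{0.3r^2}).$$

\emph{Step 3.} Let $i\in V_2$ be located with $s\le|\hat X_i|<0.9r$. Let $J_i$ be the vertices of $V_2$ located in the disc of radius $\eps$ centred at $-(r-s+2\eps)\hat X_i/|\hat X_i|$. They were labelled in Step 2, and their estimated distance to $i$ is at least $r+\eps$. The disc contains a square of the fixed grid of mesh $\eps/4$, and it lies within radius $r-s+3\eps$. Applying \eqref{eq:count} to these squares gives $p|J_i|\ge c\Lambda e^{(s-3\eps)r}$.

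Label $i$ by a vote of $J_i$. By Markov's inequality, more than a quarter of $J_i$ is mislabelled with probability at most $4e_2$. The error probability for $i$ is thus at most
$$e_3=4e_2+\exp(-c\Lambda e^{(s-3\eps)r}).$$

If $s>t+3\eps$, then $e_3\to0$. Give random labels to all the other vertices. The overlap is then at least $(1-2\eta)e^{-s^2/2}-o(1)$ w.h.p. Since $\eta$, $\eps$ and $s-t$ can be arbitrarily small, Theorem \ref{th:overlap} follows. \qed

\subsection{The algorithm of Theorem \ref{th:exact}}

Now $\Lambda\ge c\ln N/r^2$. Run Steps 1 to 3 with $s=1$ and $\eps=1/6$. As $r\to\infty$, both $e_2$ and $e_3$ are $o(1/N)$. So w.h.p.\ every located vertex of $V_2$ with $|\hat X_i|\ge1$ is labelled correctly. It is then enough to analyse the last two steps with the true labels in place of those already computed.

\emph{Step 4.} Take $\zeta=0.9$ if $\gamma>1/2$, and $\zeta$ small if $\gamma=1/2$. For $i\in V_2$ with $|\hat X_i|<1$, let $J_i$ be the located vertices of $V_2$ with $\zeta r\le|\hat X_i-\hat X_j|\le1.04r$. We claim that
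\begin{equation}\label{eq:plug}
|q_{ij}-\hat q_{ij}|=o(\delta)\quad\text{uniformly for }j\in J_i .
\end{equation}
Put $y=e^{-\gamma|X_j|^2}$. Then $y\le p^{\zeta^2}N^{o(1)}$ and $k(X_i-X_j)\le yN^{o(1)}$. Since $\omega\le2/3$, we have $z_j\ge y^{2/3}$, and Lemma \ref{le:loc} gives
$$|q_{ij}-\hat q_{ij}|\le N^{o(1)}\big(py^{1/3}+N^{-1/2}y^{2/3}\big).$$
The first term is $o(p)$. If $\gamma=1/2$, then $N^{-1/2}=O(p)$, so the second is $o(p)$ too. If $\gamma>1/2$, then $N^{-1/2}\le p^{1/2}N^{o(1)}$, so the second is at most $p^{1.04}N^{o(1)}$. This proves \eqref{eq:plug}.

Label $i$ by the sign of
$$S_i=\sum_{j\in J_i}\sigma_j(w_{ij}A_{ij}-\delta),\qquad w_{ij}=\frac12\ln\frac{\hat q_{ij}+\delta}{\hat q_{ij}-\delta}.$$
Let $\tau_j=\sigma_i\sigma_j$ and $\hat g_{ij}=g(\hat X_i-\hat X_j)$. Since $(\hat q_{ij}+\tau_j\delta)e^{-\tau_jw_{ij}}=(\hat q_{ij}^2-\delta^2)^{1/2}$,
\begin{align*}
\ln\E e^{-\sigma_iS_i}&\le\sum_{j\in J_i}\big[(q_{ij}+\tau_j\delta)(e^{-\tau_jw_{ij}}-1)+\tau_j\delta\big]\\
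&=\sum_{j\in J_i}\big[-\hat g_{ij}+(q_{ij}-\hat q_{ij})(e^{-\tau_jw_{ij}}-1)\big].
\end{align*}
We have $|e^{\pm w_{ij}}-1|\le C\delta/\hat q_{ij}$ and $\hat g_{ij}\ge\delta^2/(2\hat q_{ij})$. By \eqref{eq:plug}, the right side is $-(1-o(1))\sum_{j\in J_i}g(X_i-X_j)$.

The set $J_i$ contains every $j\in V_2$ with $\zeta r+1\le|X_i-X_j|\le1.04r-1$. As a function of the positions, given $X_i$, the sum of $g$ over these $j$ has i.i.d.\ terms bounded by $p$. Its mean is bounded below by Proposition \ref{pr:vertex}. By Chernoff's bound, w.h.p.\ it is at least $(1-2\eta)(1-\zeta^2\mathbf 1_{\gamma=1/2}-o(1))\cE$ for all such $i$. For small $\eta$ (and small $\zeta$ if $\gamma=1/2$) this exceeds $(1+c)\ln N$. So $\PP\{\sigma_iS_i\le0\}=o(1/N)$.

\emph{Step 5.} A vertex of $V_2$ that is not located has $|X_i|\ge1.05r-o(1)$. It forms quiet pairs with all the vertices of Step 4, of which there are at least $cN$. Their vote errs with probability $e^{-cNp}=o(1/N)$, since $Np=\Lambda e^{r^2/2}\gg\ln N$.

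A union bound shows that $V_2$ is labelled exactly. \qed

\section{Recovery when $\gamma<1/2$}\label{ap:wide}

Here the information is carried by pairs at bounded distance, for which the error of $\hat q_{ij}$ is not small compared with $\delta$. We cancel its first order by centring.

Assume $\liminf N\delta^2>0$. Fix a large $R$ and take $R_0=R+2$. The location error is at most $pN^{o(1)}$. Consider the squares of a grid of mesh $p^{0.6}$ that meet the disc of radius $R$. A \emph{cell} of $V'\subset V$ is the set of its vertices located in one such square. By \eqref{eq:count}, each cell has at least $cN^{0.4}$ vertices, with a proportion $\frac12+o(1)$ of each label.

For a subset $I$ of a cell, let $x_I$ be the centre of its square. Let $\Pi$ be the projection of $\R^I$ on the vectors of sum zero, and put $s_I=\Pi\sigma_I$. For two disjoint such sets, put $\phi_{IJ}=\phi(x_I-x_J)$. Each entry of $\Pi(q_{ij})_{i\in I,j\in J}\Pi$ is an average of mixed differences $q_{ij}-q_{i'j}-q_{ij'}+q_{i'j'}$. These are $O(p^{1.2})=o(\delta)$, since $k$ has bounded second derivatives. Hence, entrywise and uniformly,
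\begin{equation}\label{eq:centre}
\E\,\Pi A_{IJ}\Pi=\delta\,s_Is_J^\top+o(\delta),\qquad \mathrm{Var}\,A_{ij}=\frac{1+o(1)}{\phi_{IJ}}\quad(i\in I,\ j\in J).
\end{equation}
Under the null model the same holds without the term $\delta s_Is_J^\top$.

\subsection{The algorithm of Theorem \ref{th:exact}}

Choose $\eta$ with $\liminf(1-2\eta)\cE/\ln N>1$, and then $R$ large. Let $W_1,W_2$ be the unions of the cells of $V_1,V_2$. For a whole cell, $s_I=\sigma_I+o(1)$ entrywise.

\emph{Step 1.} Replace each block $A_{IJ}$ of $A_{W_1W_2}$ by $\Pi A_{IJ}\Pi$. This multiplies the norm in \eqref{eq:cut} by at most $4$. Since $N\delta^2\to\infty$, \eqref{eq:centre} and Lemma \ref{le:seed} give labels $\hat\sigma$ on $W_2$ with $o(N)$ errors.

\emph{Step 2.} Relabel each vertex $i$ of a cell $I$ of $V_2$ by the sign of
$$S_i=\sum_{J\ne I}\phi_{IJ}\,(\Pi A_{IJ}\Pi\hat\sigma_J)_i ,$$
where $J$ runs over the cells of $V_2$. These edges have not been read before. Let $\phi_R(x)=\int_{|y|\le R}\phi(x-y)\nu(dy)$, so that $\sum_{J\ne I}\phi_{IJ}|J|=(1+o(1))|V_2|\phi_R(x_I)$. By \eqref{eq:centre}, and because $\Pi$ is a contraction,
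$$\E\,\sigma_iS_i=(1+o(1))\,\delta|V_2|\phi_R(x_I),\qquad \mathrm{Var}\,S_i\le(1+o(1))|V_2|\phi_R(x_I).$$
The coefficients of the edges in $S_i$ are bounded, and the mean is negligible compared with the variance bound. Bernstein's inequality bounds the error probability by $\exp(-(\frac12-o(1))\delta^2|V_2|\phi_R(x_I))$. By Dini's theorem and the growth of $\phi_1$ at infinity, $\inf_x\phi_R(x)\to\phi_*$ as $R\to\infty$. For large $R$ the error probability is $o(1/N)$, so $W_2$ is labelled exactly.

\emph{Step 3.} Let $i\in V_2\setminus W_2$, so that $|X_i|\ge R-o(1)$. Define
$$K=\{j\in V_2:d_j\ge k_1(e_1)\}\subset W_2,\qquad K^0=\{j\in V_2:|X_j|\le1\}.$$
In this step the constants do not depend on $R$. Since $p\ge c\sqrt{\ln N/N}$, Hoeffding's inequality gives $|d_j-k_1(X_j)|\le Cp$ for all $j$. Thus $K$ and $K^0$ differ only on an annulus of width $O(p)$, which holds $O(Np)$ vertices.

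On $K\cup K^0$ we have $q_{ij}\le\bar q:=p+\kappa e^{-\gamma(R-2)^2}$. The set $K^0$ is independent of the labels. By Hoeffding's inequality over $\sigma$, w.h.p.\ $|\sum_{j\in K^0}\sigma_jq_{ij}|\le C\bar q\sqrt{N\ln N}$ for all $i$ with $|X_i|\ge R-1$. Therefore $\sum_{j\in K}\sigma_jA_{ij}$ has mean $\delta\sigma_i|K|+O(\bar qNp)$ and variance at most $2\bar qN$. For large $R$, its sign differs from $\sigma_i$ with probability at most $\exp(-cN\delta^2/\bar q)=o(1/N)$. \qed

\subsection{The algorithm of Theorem \ref{th:wide}, and the test for $\gamma\le1/8$}

If $\lambda=\infty$, Step 1 above gives weak recovery. It also gives a polynomial-time test: the value of the semidefinite program is $(1+o(1))\delta|W_1||W_2|$ under the model and $o(\delta N^2)$ under the null.

Let $1/\rho<\lambda<\infty$. We use self-avoiding walks as in \cite{Mas,MNS18}, and cross-validation as in \cite{HS}. The walks run on small groups of vertices, so that centring preserves independence.

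\paragraph{Groups.} Let $\rho_R$ be the norm of $\Phi$ restricted to the disc of radius $R$. It increases to $\rho$. By Jentzsch's theorem, it is an eigenvalue with a continuous positive eigenfunction $f$, which the eigenvalue equation extends to the plane. Choose $R$, $\eta$ and an integer $m$ such that
$$\Gamma:=(1-\eta)^2(1-1/m)\lambda\rho_R>1 .$$
Cut each cell of $V$ at random into groups of $m$ vertices, and discard the remainders. From now on $I,J$ denote groups. Put each group in a seed set $\mathcal S$ independently with probability $\eps$, to be chosen last. Let $a_{IJ}=(1-\eta)\delta^2\phi_{IJ}=O(1/N)$.

Cells are asymptotically balanced, so $|s_J|^2$ has mean $m-1+o(1)$, and its values on distinct groups are asymptotically uncorrelated. By \eqref{eq:count}, the law of large numbers and equicontinuity, w.h.p.\ and uniformly in $I$,
\begin{equation}\label{eq:lln}
\sum_Ja_{IJ}|s_J|^2f(x_J)=\Gamma f(x_I)+o(1).
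\end{equation}
The same holds with $m-1$ in place of $|s_J|^2$. Both versions also hold with $\eps^{-1}\sum_{J\in\mathcal S}$ in place of $\sum_J$. We condition on the groups and on $\mathcal S$.

Hold out each pair of distinct groups independently with probability $\eta$. Let $Y_{IJ}=0$ for a held-out pair, and $Y_{IJ}=\delta\phi_{IJ}\Pi A_{IJ}\Pi$ otherwise. These matrices are independent up to $Y_{JI}=Y_{IJ}^\top$. By \eqref{eq:centre},
\begin{equation}\label{eq:Y}
\begin{gathered}
\E Y_{IJ}=a_{IJ}s_Is_J^\top+o(1/N),\qquad \|Y_{IJ}\|=O(N^{-1/2}),\\
\E Y_{IJ}^\top Y_{IJ}=(m-1)a_{IJ}\Pi+o(1/N).
\end{gathered}
\end{equation}
In particular, a product of boundedly many entries that involves $e$ distinct pairs of groups has expectation $O(N^{-e})$.

\paragraph{Amplifying the seed.} Suppose first that the labels in $\mathcal S$ are known. Fix $\ell$ with $\Gamma^\ell\ge1/\eps$, and set
$$u_I=\frac1{\eps\Gamma^\ell}\sum Y_{IJ_1}Y_{J_1J_2}\cdots Y_{J_{\ell-1}J_\ell}\,s_{J_\ell}f(x_{J_\ell}).$$
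The sum is over paths of distinct groups $I,J_1,\dots,J_\ell$ with $J_\ell\in\mathcal S$. By \eqref{eq:lln} and \eqref{eq:Y}, $\E u_I=f(x_I)s_I+o(1)$.

Expand $\E|u_I|^2$ over pairs of paths. Pairs whose union has $v$ vertices and $e$ edges contribute $O(N^{v-1-e})$, so only trees matter. In a tree, the two paths share their first $b$ steps and are disjoint afterwards. By \eqref{eq:Y} and $\Pi Y=Y$, each shared step $JJ'$ gives a factor $(m-1)a_{JJ'}$.

If $b<\ell$, the two remaining parts each sum to $\eps\Gamma^{\ell-b}f(x_{J_b})s_{J_b}+o(1)$, with $J_0=I$. Using $f^2|s|^2\le Cf$ and \eqref{eq:lln} along the shared steps, these pairs contribute at most $C\Gamma^{-b}+o(1)$. The pairs with $b=\ell$ contribute at most $C/(\eps\Gamma^\ell)+o(1)$. So $\E|u_I|^2\le C+o(1)$, with $C$ independent of $\eps$.

The sums $\langle u,s\rangle=\sum_I\langle u_I,s_I\rangle$ and $|u|^2=\sum_I|u_I|^2$ have variance $O(N)$. Indeed, two terms of their expansions are independent unless they share a pair of groups. In that case the union of their paths is connected, and such terms contribute $O(N^{v-e})=O(N)$. Hence w.h.p.\ $\langle u,s\rangle\ge c_0N$ and $|u|^2\le C_0N$, with $c_0,C_0$ independent of $\eps$.

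Clip the entries of $u$ at $\pm K$, where $K=4C_0/c_0$. Since the entries of $s$ lie in $[-2,2]$, this changes $\langle u,s\rangle$ by at most $2|u|^2/K\le c_0N/2$. Dividing by $K$ gives a vector $z$ with entries in $[-1,1]$ and $\langle z,s\rangle\ge c_1N$, where $c_1$ is independent of $\eps$.

\paragraph{Removing the seed.} Compute $z$ for every labelling of the seed groups. W.h.p.\ there are at most $2^{2\eps N}$ candidates. Give each the score
$$\mathrm{Sc}(z)=\sum_{\{I,J\}\text{ held out}}z_I^\top\Pi A_{IJ}\Pi z_J .$$
The candidates do not depend on the held-out edges. By Hoeffding's inequality and a union bound, all the scores are within $C\sqrt\eps N^{3/2}$ of their conditional means, with an absolute constant $C$. The indicator matrix of the held-out pairs is within $O(N^{3/2})$ of the constant $\eta$ in the norm $\|\cdot\|_{\infty\to1}$. So by \eqref{eq:centre}, uniformly over the candidates,
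$$\Big|\frac{\mathrm{Sc}(z)}{N^{3/2}}-\frac{\eta\sqrt\lambda}2\Big(\frac{\langle z,s\rangle}N\Big)^2\Big|\le C\sqrt\eps+o(1).$$
For small $\eps$, the candidate of highest score satisfies $|\langle\Pi z,\sigma\rangle|=|\langle z,s\rangle|\ge c_1N/2$, where $\Pi$ acts on each group. Draw independent signs with means $(\Pi z)_i/2$, and uniform signs outside the groups. This achieves weak recovery.

Under the null model, every score is at most $(C\sqrt\eps+o(1))N^{3/2}$. The highest score therefore also gives the test in the second point of Theorem \ref{th:det}. \qed

\section{Detection when $\gamma>1/8$}\label{ap:det}

We count signed four-cycles between thin opposite boxes; cycle counts and signed subgraph counts go back to \cite{MNS15,BDER}. Take $R_0=1.05r$. For integers $0\le a,b<r$, define in polar coordinates
\begin{align*}
B_{ab}&=\Big[\frac r2+\frac ar,\ \frac r2+\frac{a+1}r\Big)\times\Big[\frac br,\ \frac{b+1}r\Big),\\
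B'_{ab}&=\Big[\frac r2+\frac{1-a}r,\ \frac r2+\frac{2-a}r\Big)\times\Big[\pi+\frac br,\ \pi+\frac{b+1}r\Big).
\end{align*}
These boxes are disjoint. The squared distance between $B_{ab}$ and $B'_{ab}$ is at least $(r+1/r)^2(1-1/(4r^2))\ge r^2$. Each box has measure $e^{-r^2/8+O(r)}\ge N^{c-1}$, and $\nu(B_{ab})\nu(B'_{ab})\asymp r^{-2}e^{-r^2/4}$. By \eqref{eq:count}, the sets $U,U'$ of vertices located in $B_{ab},B'_{ab}$ have sizes
$$n,n'\ge N^c,\qquad nn'p^2\asymp D^2/r^2 .$$
On $U\times U'$ we have $\hat q_{ij}\le2p$, and Lemma \ref{le:loc} gives $|q_{ij}-\hat q_{ij}|=o(p)$. Put $Y_{ij}=(A_{ij}-\hat q_{ij})/\delta$. Its mean is $\sigma_i\sigma_j+o(1)$ under the model and $o(1)$ under the null. In both cases $\E Y_{ij}^2\le C/p$.

Let $Z_{ab}$ be the average of $Y_{ij}Y_{ij'}Y_{i'j}Y_{i'j'}$ over $i\ne i'$ in $U$ and $j\ne j'$ in $U'$. The labels cancel around the cycle, so its mean is $1+o(1)$ under the model and $o(1)$ under the null. Two such cycles are independent unless they share one edge, two adjacent edges, or all four. Under either law, therefore,
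$$\mathrm{Var}\,Z_{ab}\le C\Big(\frac1{nn'p}+\frac1{nn'\min(n,n')p^2}+\frac1{(nn'p^2)^2}\Big)\le C\Big(\frac{r^2}{D^2}+\frac{r^4}{D^4}\Big).$$
The $Z_{ab}$ are independent, and there are at least $r^2$ of them. Their average has variance $O(D^{-2}+r^2D^{-4})$, which tends to $0$ when $D/\sqrt r\to\infty$. Comparing this average with $1/2$ gives the test. \qed

\end{document}
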